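\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{frontmatter}

\title{Strong chain controllability of affine control systems is not a Borel property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For affine control systems on $\R^{n}$ with controls in a cube, strong chain
controllability is a coanalytic condition on the coefficients. It is shown
that this bound is attained for suitable fixed (large) numbers of states and
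inputs: every coanalytic subset of $[0,1]$ is the set of strongly chain
controllable members of a family in which only one entry of the constant drift
term varies. The accessibility rank condition holds, and the chain control sets
and the control sets with nonvoid interior do not change within the family. For
rational coefficients the problem is $\Pi_{1}^{1}$-complete. As a consequence,
neither a countable set of jump functions nor a fixed metric on $\R^{n}$
detects strong chain controllability for all of these systems.
\end{abstract}

\begin{keyword}
affine control system \sep strong chain control set \sep jump function \sep
coanalytic set

\MSC 93B05 \sep 37B20 \sep 03E15
\end{keyword}

\end{frontmatter}

\section{Introduction}

We ask how simple a criterion for strong chain controllability can be for
affine control systems
\begin{equation}
\dot{x}(t)=A_{0}x(t)+a_{0}+\sum_{i=1}^{m}u_{i}(t)[A_{i}x(t)+a_{i}],\quad
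u\in\U, \label{affine}
\end{equation}
with coefficients $A_{i}\in\R^{n\times n}$ and $a_{i}\in\R^{n}$. Throughout,
the control range is a cube,
\[
\U:=\{u\in L^{\infty}(\R,\R^{m})\mid u(t)\in[-1,1]^{m}\text{ almost everywhere}\},
\]
so that a system is specified by finitely many real numbers. Its trajectories
are written as $\psi(t,x,u)$.

Chain controllability allows jumps of a small constant length between pieces of
trajectories; cf. Colonius and Kliemann \cite{ColK00}. For linear control
systems, Colonius, Santana, and Viscovini \cite{ColSV24} give a formula for the
chain control set; cf. also Colonius and Santana \cite{ColS25c}. For affine
systems, Colonius, Santana, and Setti \cite{ColSS23} study control sets by
spectral methods, and Colonius and Santana \cite{ColS25a} use Selgrade's
theorem to show that all chain control sets are mapped into one central chain
control set in projective space $\mathbb{P}^{n}$.

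On a noncompact space, chain controllability depends on the metric. Following
Hurley \cite{Hur92,Hur95}, Colonius and Santana \cite{ColS25b} remove this
dependence by bounding the jumps by arbitrary positive continuous functions of
the state. They prove that the resulting strong chain control sets of
(\ref{affine}) correspond to those on an open hemisphere of the Poincar\'{e}
sphere \cite[Corollary 2]{ColS25b}, and they enclose them in chain control sets
of the sphere and of the closed hemisphere. Their Examples 2 and 3 show that
strong chain control sets may be smaller than the chain control sets in
$\R^{n}$ and in $\mathbb{P}^{n}$. The determination of the strong chain control
sets themselves is left open. One may hope to achieve it by a better
compactification, by finer spectral data, or under a rank condition.

The present paper shows that, for general affine systems, this is impossible. A
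criterion which is built from continuous functions of the coefficients by
countably many limits, inequalities, and logical operations defines a Borel set
of systems. Rank conditions are of this kind, and so is chain controllability
in any fixed metric. We prove that, for suitable $n$ and $m$, the strongly
chain controllable systems do not form a Borel set.

More precisely, Theorem \ref{Theorem_main} presents one system with rational
coefficients in which parameters $\alpha,\beta\in[0,1]$ are added to two
entries of $a_{0}$. As $\beta$ varies, the sets
\[
\{\alpha\in[0,1]\mid\R^{n}\text{ is a strong chain control set for the parameters }(\alpha,\beta)\}
\]
run through exactly the coanalytic subsets of $[0,1]$. For rational parameters
the corresponding decision problem is $\Pi_{1}^{1}$-complete, hence it lies
beyond the whole arithmetical hierarchy. Both lower bounds match upper bounds
which hold for all affine systems. The usual invariants do not see the
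parameters: the homogeneous part is fixed, constant control vector fields span
$\R^{n}$, the control sets with nonvoid interior are two fixed half-spaces, and
$\R^{n}$ and $\mathbb{P}^{n}$ are chain control sets. The numbers $n$ and $m$
are large, and nothing is claimed for generic, low-dimensional, or single-input
systems.

Many problems of control theory are undecidable; cf. the survey by Blondel and
Tsitsiklis \cite{BloT00}, and Bondar and Pechen \cite{BonP20} for a use of
Hilbert's tenth problem in quantum control. Bournez \cite{Bou99} obtains
hyperarithmetical reachability problems for discontinuous, piecewise constant
vector fields. Non-Borel properties are also known in infinite-dimensional
spaces of dynamical systems, e.g., distality (Beleznay and Foreman
\cite{BelF95}). We are not aware of a published lower bound for the complexity
of strong chain controllability. Our construction draws on three known ideas.
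Connectedness of noncompact sets in Euclidean space has high descriptive
complexity; cf. Debs and Saint Raymond \cite{DebS20}. Algebraic differential
equations can force a parameter to be an integer; cf. Adler \cite{Adl69}.
Finally, polynomials in the state of a linear system can be generated by a
bilinear system (Carleman linearization); cf. Brockett \cite{Bro76}. The main
new step is Theorem \ref{Theorem_connected}, which turns a connectedness
question into strong chain controllability of an affine system.

Section \ref{Section2} collects facts on chains and on coanalytic sets and
proves the upper bounds. Section \ref{Section3} constructs closed sets
$C_{\alpha,\beta}$, defined by polynomial inequalities and integrality
conditions, whose connectedness between two points encodes any coanalytic set.
Section \ref{Section4} provides an affine system with a conserved component $y$
which is recurrent over a prescribed closed set of values of $y$ and has local
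Lyapunov functions elsewhere. In Section \ref{Section5} further inputs are
added. They create two control sets such that chains can return from the upper
to the lower one only by moving along the prescribed set. Section
\ref{Section6} contains the main theorem and its consequences for jump
functions and metrics.

\textbf{Notation.} We write $\N=\{1,2,\ldots\}$ and
$H:=\{0\}\cup\{1/k\mid k\in\N\}$. The Euclidean norm is $|\cdot|$, the inner
product is denoted by a dot, and $\e_{1},\ldots,\e_{n}$ is the standard basis
of $\R^{n}$.

\section{Preliminaries\label{Section2}}

The first subsection recalls strong chain controllability and gives a test for
its failure. The second subsection lists the facts from descriptive set theory
that will be used.

\subsection{Controlled chains}

The set $\U$ is compact and metrizable in the weak$^{\ast}$ topology, and the
control flow $(t,u,x)\mapsto(u(t+\cdot),\psi(t,x,u))$ is continuous; cf.
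\cite[Chapter 4]{ColK00}. A control set is a maximal set of approximate
controllability in which every point can be kept for all positive times. The
following notions are due to Colonius and Santana \cite[Section 3]{ColS25b}.

\begin{definition}
A jump function is a continuous map $\varepsilon:\R^{n}\to(0,\infty)$. For
$T>0$, a controlled $(\varepsilon,T)$-chain from $x$ to $x'$ consists of points
$x^{0}=x,x^{1},\ldots,x^{k}=x'$ with $k\geq1$, times $T_{j}\geq T$, and
controls $u^{j}\in\U$ such that
\begin{equation}
|\psi(T_{j},x^{j},u^{j})-x^{j+1}|<\varepsilon(\psi(T_{j},x^{j},u^{j}))\quad
\text{for }j=0,\ldots,k-1. \label{chain}
\end{equation}
A strong chain control set is a nonvoid set which is maximal with the following
two properties: for all $\varepsilon$ and $T$ there is such a chain from each
of its points to each of its points, and it contains a complete trajectory
through each of its points.
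\end{definition}

We call the system \emph{strongly chain controllable} if $\R^{n}$ is a strong
chain control set. If chains between all points are required only for constant
$\varepsilon$, the system is called \emph{chain controllable}.

For fixed $\varepsilon$ and $T$, write $x\leadsto x'$ if there is a controlled
$(\varepsilon,T)$-chain from $x$ to $x'$. This relation is transitive. Since
the inequalities (\ref{chain}) are strict, it is an open subset of
$\R^{n}\times\R^{n}$. For the same reason it suffices to consider chains with
\emph{rational data}: the intermediate points and the times are rational, and
the controls are step functions with rational values and switching times.

The next lemma is a version of the trapping region argument of Conley theory;
cf. Hurley \cite{Hur92,Hur95}.

\begin{lemma}
\label{Lemma_trap}Let $L:\R^{n}\to\R$ be continuous with values of both signs.
Suppose that $L$ increases strictly along all pieces of trajectories contained
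in some open neighborhood $O$ of $\{L=0\}$. Then for every $T>0$ there is a
jump function $\varepsilon$ such that no controlled $(\varepsilon,T)$-chain
leads from $\{L>0\}$ to $\{L\leq0\}$.
\end{lemma}

\begin{proof}
If $L(x)\geq0$, then $L(\psi(t,x,u))>0$ for small $t>0$. This remains true for
all $t>0$, since a first positive zero would contradict strict increase in $O$.
Hence
\[
R:=\{\psi(T,x,u)\mid L(x)\geq0,\ u\in\U\}
\]
is contained in $\{L>0\}$, and it contains $\psi(t,x,u)$ whenever $L(x)\geq0$
and $t\geq T$. A point $x'$ is in $R$ if and only if $L(\psi(-T,x',u))\geq0$
for some $u\in\U$. Thus $R$ is closed by compactness of $\U$, and
\[
\varepsilon(x):=\dist(x,R)+\dist(x,\{L\leq0\})
\]
is a jump function. An admissible jump from a point of $R$ ends in $\{L>0\}$.
By induction, every chain starting in $\{L>0\}$ stays there.
\end{proof}

\subsection{Coanalytic sets}

A subset of a Euclidean space is analytic if it is the projection of a closed
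subset of the product with a Polish space. It is coanalytic if its complement
is analytic. A tree is a (possibly void) set $\T$ of finite sequences in $\N$
which contains the initial segments of its elements. A branch of $\T$ is a
sequence $g\in\N^{\N}$ whose initial segments $g|j$, $j\geq0$, all lie in $\T$.
A set of integers is $\Pi_{1}^{1}$ if it is obtained from a semidecidable
relation by universal quantifiers over integers, reals, and elements of
$\N^{\N}$. It is $\Pi_{1}^{1}$-complete if, in addition, every $\Pi_{1}^{1}$
set is its preimage under a computable map. We use the following classical
results; cf. Kechris \cite[Theorems 14.2 and 25.7]{Kec95} for (a), and Rogers
\cite[Chapter 16]{Rog67} and Moschovakis \cite[Chapter 4]{Mos09} for (b) and
(c).

(a) There are coanalytic subsets of $[0,1]$ which are not Borel. For every
analytic set $\Gamma'\subset\R$ there are closed sets $F_{\sigma}\subset\R$,
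indexed by the finite sequences, such that for every $\alpha$ the set
$\{\sigma\mid\alpha\in F_{\sigma}\}$ is a tree, which has a branch if and only
if $\alpha\in\Gamma'$.

(b) There are trees $\T_{k}$, $k\in\N$, such that the relation
$\sigma\in\T_{k}$ is decidable and $\{k\mid\T_{k}\text{ has no branch}\}$ is
$\Pi_{1}^{1}$-complete. The complement of a $\Pi_{1}^{1}$-complete set is not
$\Pi_{1}^{1}$.

(c) If a relation between $k\in\N$ and $g\in\N^{\N}$ is arithmetical, then the
set of all $k$ which are related to some hyperarithmetical $g$ is
$\Pi_{1}^{1}$. The hyperarithmetical sequences include all computable ones.

For $g\in\N^{\N}$, let $\varepsilon_{g}$ be the jump function which equals
$1/g(k)$ for $|x|=k-1$, $k\in\N$, and is affine in $|x|$ between consecutive
integers.

\begin{proposition}
\label{Proposition_upper}For all $n$ and $m$, the coefficients of the strongly
chain controllable systems (\ref{affine}) form a coanalytic subset of
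$\R^{(m+1)n(n+1)}$. The rational points of this set, coded by integers, form a
$\Pi_{1}^{1}$ set.
\end{proposition}

\begin{proof}
Every jump function $\varepsilon$ satisfies $\varepsilon\geq\varepsilon_{g}$ if
$1/g(k)\leq\min_{|x|\leq k}\varepsilon(x)$ for all $k$. Thus strong chain
controllability means that for all $g\in\N^{\N}$, $T\in\N$, and $x,x'\in\R^{n}$
there is a controlled $(\varepsilon_{g},T)$-chain with rational data from $x$
to $x'$. For fixed data, (\ref{chain}) consists of strict inequalities between
computable functions of $g,x,x'$, and the coefficients. Hence the existence of
a chain is an open and semidecidable condition, and both assertions follow.
\end{proof}

\section{A universal family of closed sets\label{Section3}}

In this section we encode coanalytic sets by connectedness properties of sets
from the following class.

\begin{definition}
A set $K\subset\R^{k}$ is an $H$-set if
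\begin{equation}
K=\Big\{p\in\R^{k}\ \Big|\ \exists r\in H^{\ell}:\ (p,r)\in\bigcup_{i}\bigcap
_{j}\{\pi_{ij}\geq0\}\Big\} \label{Hset}
\end{equation}
for some $\ell$ and finitely many polynomials $\pi_{ij}$ with integer
coefficients.
\end{definition}

Since $H$ is compact, $H$-sets are closed. Finite unions and intersections of
$H$-sets are $H$-sets, as one sees by using separate variables $r$ for each of
them. Furthermore, $p_{j}\in\N$ holds if and only if $p_{j}r=1$ for some
$r\in H$. Hence one obtains an $H$-set whenever finitely many conditions
$p_{j}\in\N$, $p_{j}\in H$, $\pi(p)\geq0$, and $\pi(p)=0$, with integer
polynomials $\pi$, are combined by ``and'' and ``or''.

A closed set $C$ is \emph{separated} between $\omega_{+},\omega_{-}\in C$ if it
is the disjoint union of closed sets $C_{+}\ni\omega_{+}$ and
$C_{-}\ni\omega_{-}$. Otherwise it is \emph{connected between} these points.

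The map $\langle i,k\rangle:=(i+k)^{2}+i$ is injective on $\N^{2}$ and its
values are at least $5$. Hence an injective coding of the finite sequences is
defined by $\#\varnothing:=1$ and $\#(\sigma,k):=\langle\#\sigma,k\rangle$.
Write $\sigma'\leq\sigma$ if the two sequences have the same length and the
inequality holds in every entry. For a tree $\T$ let
\[
W(\T):=\{\#\sigma\mid\text{there is no }\sigma'\in\T\text{ with }\sigma'\leq\sigma\}.
\]

Given $N\geq2$ and $Z\subset\N^{N}$, define $C(Z)\subset\R^{3}\times\R^{N}$ as
the union of the following sets.

\begin{itemize}
\item The \emph{sheets} $S(a,h):=\{(a,h,0)\}\times\R^{N}$, where $(a,h)$ runs
through $\Delta:=(\N\times H)\cup\{(0,0)\}$.

\item For every $w\in\N^{N}$, with $(i,k):=(w_{1},w_{2})$, the \emph{upper arc}
\[
\{(i+t(i+k)^{2},\,(1-t)/k,\,t(1-t),\,w)\mid0\leq t\leq1\}.
\]
It joins $S(i,1/k)$ to $S(\langle i,k\rangle,0)$.

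\item For every $w\in Z$, with $i:=w_{1}$, the \emph{lower arc}
\[
\{(a,\,0,\,a(a-i),\,w)\mid0\leq a\leq i\}.
\]
It joins $S(0,0)$ to $S(i,0)$.
\end{itemize}

Put $\omega_{+}:=(1,0,0,0)\in S(1,0)$ and $\omega_{-}:=0\in S(0,0)$.

\begin{lemma}
\label{Lemma_tree}Suppose that $\{w_{1}\mid w\in Z\}=W(\T)$ for a tree $\T$.
Then $C(Z)$ is separated between $\omega_{+}$ and $\omega_{-}$ if and only if
$\T$ has a branch.
\end{lemma}

\begin{proof}
Let $C_{+},C_{-}$ be a separation. Each sheet and each arc is connected and
hence lies in one of the two parts. The set
$B:=\{i\in\N\mid S(i,0)\subset C_{+}\}$ contains $1$, and the lower arcs show
that $B\cap W(\T)=\varnothing$. Let $i\in B$. Since $C_{-}$ is closed,
$S(i,1/k)\subset C_{+}$ for all large $k$, and then the upper arcs yield
$\langle i,k\rangle\in B$. By induction one finds $g\in\N^{\N}$ with
$\#(g|j)\in B$ for all $j$. Consequently the finitely branching tree
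\[
\{\sigma'\in\T\mid\sigma'\leq g|j\text{ for some }j\geq0\}
\]
has elements of every length. By K\"{o}nig's lemma it has a branch.

Conversely, let $g$ be a branch of $\T$ and put
$B:=\{\#\sigma\mid g|j\leq\sigma\text{ for some }j\geq0\}$. Then $1\in B$ and
$B\cap W(\T)=\varnothing$. If $i\in B$, then $\langle i,k\rangle\in B$ for all
large $k$. If $i\notin B$, then $\langle i,k\rangle\notin B$ for all $k$.
Therefore both
\[
\Delta_{+}:=\{(i,0)\mid i\in B\}\cup\{(i,1/k)\mid\langle i,k\rangle\in B\}
\quad\text{and}\quad\Delta_{-}:=\Delta\setminus\Delta_{+}
\]
are closed in $\R^{2}$, and every arc joins two sheets with labels in the same
part. Let $C_{\pm}$ consist of the sheets with labels in $\Delta_{\pm}$ and the
arcs attached to them. These sets are closed, since a bounded set meets only
finitely many arcs. They are disjoint, since an interior point of an arc has a
nonzero third coordinate, whose sign together with $w$ determines the arc.
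Finally, $\omega_{\pm}\in C_{\pm}$.
\end{proof}

The next theorem shows that two real parameters suffice to prescribe the tree.

\begin{theorem}
\label{Theorem_sets}There are $N$ and an $H$-set
$C\subset\R^{2}\times\R^{3+N}$ whose sections $C_{\alpha,\beta}\subset\R^{3+N}$
contain $\omega_{+}$ and $\omega_{-}$ and have the following properties.

(i) For every coanalytic set $\Gamma\subset[0,1]$ there is $\beta\in(0,1)$ such
that, for $\alpha\in[0,1]$, the set $C_{\alpha,\beta}$ is connected between
$\omega_{+}$ and $\omega_{-}$ if and only if $\alpha\in\Gamma$.

(ii) The set of all $k\in\N$ such that $C_{1/k,0}$ is connected between
$\omega_{+}$ and $\omega_{-}$ is $\Pi_{1}^{1}$-complete.
\end{theorem}

\begin{proof}
For the trees $\T_{k}$ in (b), the relation $i\in W(\T_{k})$ is decidable. By
the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat93}, every
semidecidable relation on $\N$ is Diophantine. Thus there are $N\geq8$ and an
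integer polynomial $Q$ with
\[
i\in W(\T_{k})\iff\exists w_{3},\ldots,w_{N}\in\N:\ Q(i,k,w_{3},\ldots,w_{N})=0.
\]
Let $Z(\alpha,\beta)$ be the set of all
$w=(i,j,l,\nu,p,q,p',q',\ldots)\in\N^{N}$ which satisfy
\begin{equation}
\begin{gathered}
\nu=\langle i,\langle j,l\rangle\rangle,\qquad j-1\leq l\alpha\leq j,\qquad pq'-qp'=1,\\
(3\nu)^{2}q^{2}(q\beta-p)^{2}\leq1\leq(3\nu+2)^{2}q^{2}(q\beta-p)^{2},
\end{gathered}
\label{Z1}
\end{equation}
or
\begin{equation}
\beta=0,\qquad\alpha w_{2}=1,\qquad Q(w)=0. \label{Z2}
\end{equation}
Define $C$ by $C_{\alpha,\beta}:=C(Z(\alpha,\beta))$. A point $(a,h,c,w)$ lies
on an upper arc if and only if
\[
w\in\N^{N},\quad0\leq w_{2}h\leq1,\quad a=w_{1}+(1-w_{2}h)(w_{1}+w_{2})^{2},\quad
c=w_{2}h(1-w_{2}h).
\]
The conditions for the sheets and for the lower arcs also have the admissible
form. Hence $C$ is an $H$-set.

(i) Take the sets $F_{\sigma}$ from (a) for $\Gamma'=[0,1]\setminus\Gamma$ and
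let $\T(\alpha):=\{\sigma\mid\alpha\in F_{\sigma}\}$. Define open sets by
$G_{\#\sigma}:=\R\setminus\bigcup_{\sigma'\leq\sigma}F_{\sigma'}$, and
$G_{i}:=\varnothing$ if $i$ is not a code. Then
$W(\T(\alpha))=\{i\mid\alpha\in G_{i}\}$. We store the set
\[
I:=\{\langle i,\langle j,l\rangle\rangle\mid[(j-1)/l,\,j/l]\subset G_{i}\}
\]
in the continued fraction $\beta:=[0;\beta_{1},\beta_{2},\ldots]$, where
$\beta_{\nu+1}:=3\nu$ for $\nu\in I$ and all other partial quotients equal $3$.
Recall that the convergents $p_{k}/q_{k}$ satisfy
\begin{equation}
\beta_{k+1}<\frac{1}{q_{k}|q_{k}\beta-p_{k}|}<\beta_{k+1}+2, \label{cf}
\end{equation}
and that, by Legendre's theorem, $q|q\beta-p|<1/2$ implies that $p/q$ is a
convergent; cf. Hardy and Wright \cite[Chapter X]{HarW79}.

Let $\nu\geq5$. We claim that the conditions on $p,q,p',q'$ in (\ref{Z1}) can
be satisfied if and only if $\nu\in I$. If they hold, then $p$ and $q$ are
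coprime and $1/(q|q\beta-p|)\in[3\nu,3\nu+2]$. Hence $(p,q)=(p_{k},q_{k})$ for
some $k$, and (\ref{cf}) gives $|\beta_{k+1}-3\nu|<2$. Since $3$ divides
$\beta_{k+1}$, it follows that $\beta_{k+1}=3\nu$ and $\nu\in I$. Conversely,
for $\nu\in I$ one takes $(p,q)=(p_{\nu},q_{\nu})$ and a positive solution of
$pq'-qp'=1$.

Since $\beta\neq0$, condition (\ref{Z2}) never holds. The claim and openness of
the sets $G_{i}$ show, for $\alpha\in[0,1]$, that
\[
\{w_{1}\mid w\in Z(\alpha,\beta)\}=\{i\mid\alpha\in G_{i}\}=W(\T(\alpha)).
\]
Now (i) follows from Lemma \ref{Lemma_tree}.

(ii) For $\beta=0$ condition (\ref{Z1}) cannot hold. Thus
$\{w_{1}\mid w\in Z(1/k,0)\}=W(\T_{k})$, and Lemma \ref{Lemma_tree} applies
again.
\end{proof}

\section{Affine systems with prescribed recurrence\label{Section4}}

Throughout this section, $K\subset\R^{2}\times\R^{d}$ is an $H$-set with
sections $K_{\theta}\subset\R^{d}$, $\theta\in\R^{2}$. We construct an affine
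system which conserves a component $y\in\R^{d}$ and tests whether
$y\in K_{\theta}$.

The starting point is the stable linear system
\begin{equation}
\dot{f}=-f+\hat{f},\qquad\dot{\hat{f}}=-\hat{f}+\kappa u,\qquad u(t)\in
[-1,1]^{\mu}, \label{filter}
\end{equation}
with state $\xi=(f,\hat{f})\in\R^{2\mu}$. For every control $u$ it has a unique
solution $\xi_{u}$ which is bounded on $\R$. By variation of constants,
$\xi_{u}(t)$ is bounded uniformly in $u$ and $t$, and it is continuous in $u$
for the weak$^{\ast}$ topology. Moreover $\xi_{u(t+\cdot)}=\xi_{u}(t+\cdot)$.

\begin{lemma}
\label{Lemma_constraints}There are $\mu,\kappa\in\N$ and a matrix
$\Lambda(\xi)$ with $d+3$ columns, whose entries are integer polynomials, such
that for all $\eta=(1,\theta,y)\in\R^{d+3}$
\[
y\in K_{\theta}\iff\text{there is a control }u\text{ with }\Lambda(\xi_{u}(t))\eta
=0\text{ for all }t\in\R.
\]
\end{lemma}

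\begin{proof}
Represent $K$ as in (\ref{Hset}) with $p=(\theta,y)$. We may assume that, for
every $i$, the coordinates $r_{1},\ldots,r_{\ell}$ occur among the $\pi_{ij}$.
Choose an even number $D$ exceeding all degrees and define the polynomials
$\tilde{\pi}_{ij}(\lambda,\rho,r):=\lambda^{D}\pi_{ij}(\rho/\lambda,r)$. The
components of $f$ are named $\lambda\in\R$, $\rho\in\R^{d+2}$,
$r,\gamma\in\R^{\ell}$, $\sigma_{ij}\in\R$, and
$\zeta_{0},\ldots,\zeta_{\ell}\in\mathbb{C}=\R^{2}$. With $r_{0}:=1$, consider
the equations
\begin{gather}
\rho=\lambda p,\qquad\lambda^{2}+|\rho|^{2}=1,\qquad\dot{r}=0,\qquad\prod_{i}\sum
_{j}\big(\tilde{\pi}_{ij}(\lambda,\rho,r)-\sigma_{ij}^{2}\big)^{2}=0,\label{E1}\\
\dot{\zeta}_{j}=\mathrm{i}r_{j}\zeta_{j},\quad|\zeta_{j}|^{2}=1\quad(0\leq j\leq
\ell),\qquad\gamma_{j}\operatorname{Im}\zeta_{j}=r_{j}\operatorname{Im}\zeta
_{0}\quad(1\leq j\leq\ell). \label{E2}
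\end{gather}
They are affine in $p$ and, since $\dot{f}=\hat{f}-f$, polynomial in $\xi$.
Hence they have the form $\Lambda(\xi)\eta=0$.

Suppose that they hold on $\R$. By (\ref{E1}), $r$ is constant, $\lambda\neq0$,
and for some $i$ one has $\pi_{ij}(p,r)\geq0$ for all $j$. In particular, all
$r_{j}\geq0$. If $r_{j}>0$, then consecutive zeros of
$\operatorname{Im}\zeta_{j}$ have distance $\pi/r_{j}$. By (\ref{E2}) they are
zeros of $\operatorname{Im}\zeta_{0}$, and therefore $1/r_{j}\in\N$. Thus
$r\in H^{\ell}$ and $p\in K$.

Conversely, let $p\in K$, with corresponding $r\in H^{\ell}$. Solve (\ref{E1})
by constant functions, with $\sigma_{ij}=0$ except for one suitable index $i$.
Since $|\lambda|,|\rho|,r_{j}\leq1$, these constants are bounded independently
of $p$. Put $\zeta_{j}(t):=\exp(\mathrm{i}r_{j}t)$. Let $\gamma_{j}:=0$ if
$r_{j}=0$, and for $r_{j}=1/k$ let
\[
\gamma_{j}(t):=\frac{1}{k}\sum_{l=0}^{k-1}\cos\frac{(k-1-2l)t}{k},\quad\text{so that}\quad
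\gamma_{j}(t)\sin\frac{t}{k}=\frac{1}{k}\sin t.
\]
Then (\ref{E2}) holds, and $\zeta_{j}$, $\gamma_{j}$, and all their derivatives
are bounded by $1$. Hence, for a number $\kappa$ independent of $p$, the
control $u:=(\ddot{f}+2\dot{f}+f)/\kappa$ is admissible, and
$\xi_{u}=(f,f+\dot{f})$.
\end{proof}

Next we let an affine system integrate the violation of these equations. Write
$\Lambda(\xi)^{\top}\Lambda(\xi)=\sum_{|J|\leq D'}P_{J}\xi^{J}$ with
multi-indices $J$. Define the weight $\operatorname{wt}(J)$ as the degree of
$\xi^{J}$ when the components of $f$ are counted twice and those of $\hat{f}$
once. Along solutions of (\ref{filter}),
\[
\frac{d}{dt}\xi^{J}=-|J|\,\xi^{J}+\sum_{J'}c_{JJ'}(u)\,\xi^{J'},
\]
where the sum is over $|J'|\leq|J|$ with
$\operatorname{wt}(J')=\operatorname{wt}(J)-1$, and the $c_{JJ'}$ are affine in
$u$ with integer coefficients. Consider the variables $y\in\R^{d}$,
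$\tau\in\R^{2}$, $Y_{J}\in\R^{d+3}$ for $1\leq|J|\leq D'$, and $z\in\R^{d+3}$.
With the abbreviation $Y_{0}:=(1,\tau,y)$, let
\begin{equation}
\begin{aligned}
\dot{y}&=0, & \dot{Y}_{J}&=-|J|\,Y_{J}+\sum_{J'}c_{JJ'}(u)\,Y_{J'},\\
\dot{\tau}&=-\tau+\theta,\qquad & \dot{z}&=\sum_{|J|\leq D'}P_{J}Y_{J}.
\end{aligned}
\label{base}
\end{equation}
We use the coordinates $x=(y,q,z)\in\R^{n}$ with
$q:=(\tau,(\delta^{\operatorname{wt}(J)}Y_{J})_{J\neq0})$, where $\delta>0$ is
a small rational number, and write (\ref{base}) as $\dot{x}=F_{\theta}(x,u)$.
This is a system of the form (\ref{affine}). Its coefficients are rational,
except for the summand $\theta$ in the constant drift term. The right hand side
does not depend on $z$.

In the equation for $q$, the matrix $M(u)$ multiplying $q$ has diagonal entries
at most $-1$, and its other entries are $O(\delta)$. We fix $\delta$ such that
\begin{equation}
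q\cdot M(u)q\leq-\tfrac{1}{2}|q|^{2}\quad\text{for all }q\text{ and all }u\in
[-1,1]^{\mu}. \label{stable}
\end{equation}
For given $y$ and $u(\cdot)$, and with $\eta=(1,\theta,y)$, the functions
$\tau=\theta$ and $Y_{J}=\xi_{u}^{J}\eta$ define a solution $q_{y,u}$ of this
equation. It is bounded uniformly in $u$ and $t$. For $u=0$ it is the constant
$q^{0}:=(\theta,0)$. By (\ref{stable}), every solution of (\ref{base})
satisfies for $t\geq0$
\begin{equation}
\begin{gathered}
|q(t)-q_{y,u}(t)|\leq e^{-t/2}|q(0)-q_{y,u}(0)|,\\
\dot{z}(t)=\Lambda(\xi_{u}(t))^{\top}\Lambda(\xi_{u}(t))\eta+M'(q(t)-q_{y,u}(t)),
\end{gathered}
\label{zdot}
\end{equation}
with a constant matrix $M'$. In the next two lemmas $\theta$ is fixed, and we
put $o(y):=(y,q^{0},0)$.

\begin{lemma}
\label{Lemma_recurrent}If $y\in K_{\theta}$, then for every jump function
$\varepsilon$ and every $T>0$ system (\ref{base}) has a controlled
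$(\varepsilon,T)$-chain from $o(y)$ to $o(y)$.
\end{lemma}

\begin{proof}
Choose $u$ with $\Lambda(\xi_{u})\eta=0$. By (\ref{zdot}), the solution
$(y,q(t),z(t))$ starting in $o(y)$ is bounded for $t\geq0$. Let
$(y,\tilde{q}(t),\tilde{z}(t))$ be the point reached from $(y,q(t),z(t))$ by
applying the control $0$ for a time $S\geq T$. Since
$|\tilde{q}(t)-q^{0}|\leq e^{-S/2}|q(t)-q^{0}|$, we can fix $S$ such that the
jump from $(y,\tilde{q}(t),0)$ to $o(y)$ is admissible for every $t\geq0$. For
this $S$, the function $\tilde{z}$ is bounded.

Given $k\in\N$, start in $o(y)$, apply $u$ on $[0,kT]$, and subtract
$\tilde{z}(kT)/k$ from $z$ at each of the times $T,2T,\ldots,kT$. Then apply
the control $0$ for the time $S$. Since $F_{\theta}$ does not depend on $z$,
this ends in $(y,\tilde{q}(kT),0)$, from where we jump to $o(y)$. The first $k$
jumps have length $O(1/k)$ and start in a bounded set which is independent of
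$k$. Hence they are admissible for large $k$.
\end{proof}

Outside $K_{\theta}$ there are local Lyapunov functions. The decay of their
gradients will be needed in Section \ref{Section5}.

\begin{lemma}
\label{Lemma_Lyapunov}If $y^{0}\notin K_{\theta}$, there are an open ball
$U\subset\R^{d}\setminus K_{\theta}$ around $y^{0}$ and a smooth function
$V=V(q,z)$ with values in $(0,3]$ such that $(1+|q|)|\nabla V|$ is bounded and
\[
\nabla V\cdot F_{\theta}(x,u)>0\quad\text{for all }x=(y,q,z)\text{ with }y\in
U\text{ and all }u\in[-1,1]^{\mu}.
\]
\end{lemma}

\begin{proof}
Let $\eta=(1,\theta,y^{0})$. The functions
$u\mapsto\int_{-k}^{k}|\Lambda(\xi_{u}(t))\eta|^{2}dt$, $k\in\N$, are
continuous on the compact set of controls. Their zero sets decrease, and by
Lemma \ref{Lemma_constraints} they have void intersection. Hence one of these
functions has a positive minimum. By shift invariance there are $\gamma,c>0$
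with
\[
\int_{0}^{t}|\Lambda(\xi_{u}(t'))\eta|^{2}dt'\geq\gamma t-c\quad\text{for all }u\text{ and all }t\geq0.
\]
Denote by $(y^{0},q(t),z(t))$ the solution with initial value $(y^{0},q,z)$ and
control $u$. Then (\ref{zdot}) yields
$\eta\cdot z(t)-\gamma t\geq\eta\cdot z-c'(1+|q|)$ with a constant $c'$. Thus
\[
V_{0}(q,z):=\inf_{u}\inf_{t\geq0}\,[\eta\cdot z(t)-\gamma t]
\]
is finite. By (\ref{stable}), the functions under the infimum have a common
Lipschitz constant with respect to $(q,z)$. Hence $V_{0}$ is globally
Lipschitz. Concatenation of controls shows that
$V_{0}(q(t),z(t))\geq V_{0}(q,z)+\gamma t$. At every point where $V_{0}$ is
differentiable, hence almost everywhere, it follows that
\[
\nabla V_{0}\cdot F_{\theta}((y^{0},q,z),u)\geq\gamma\quad\text{for all }u\in[-1,1]^{\mu}.
\]
The map $F_{\theta}$ is globally Lipschitz in $x$, uniformly in $u$. Therefore
convolution of $V_{0}$ with a mollifier of sufficiently small support gives a
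smooth function $V_{1}(q,z)$ with bounded gradient such that
$\nabla V_{1}\cdot F_{\theta}(x,u)\geq\gamma/2$ for all $q,z,u$ and all $y$ in
a small ball $U\subset\R^{d}\setminus K_{\theta}$ around $y^{0}$.

By (\ref{stable}) there is $R>0$ with $q\cdot\dot{q}\leq0$ whenever $y\in U$
and $|q|\geq R$. Choose a smooth nonincreasing function
$\phi:[0,\infty)\to(0,1]$ with $\phi=1$ on $[0,R]$ and $\phi(t)=1/t$ for large
$t$, and put
\[
V(q,z):=\phi(|q|)\,(2+\tanh V_{1}(q,z)).
\]
Both factors are positive. For $y\in U$, the derivative along $F_{\theta}$ of
the first factor is nonnegative and that of the second is positive. The bound
for $\nabla V$ follows from the choice of $\phi$.
\end{proof}

\section{Strong chain controllability and connectedness\label{Section5}}

We now add inputs to system (\ref{base}) in such a way that strong chain
controllability on all of $\R^{n}$ becomes a connectedness property.

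Let $C\subset\R^{2}\times\R^{d-1}$ be an $H$-set, and let
$\omega_{+},\omega_{-}$ be points with integer coordinates which belong to all
sections $C_{\theta}$. Write $y=(s,\omega)\in\R\times\R^{d-1}$ and apply
Section \ref{Section4} to the $H$-set with sections
\begin{equation}
K_{\theta}:=(\{0\}\times C_{\theta})\cup([0,1]\times\{\omega_{+}\})\cup
([-1,0]\times\{\omega_{-}\}). \label{K}
\end{equation}
Thus $s=x_{1}$ is the first coordinate of the state. Let $F_{0}$ denote
$F_{\theta}$ for $\theta=0$. Define affine vector fields by
\[
X_{1}(x):=(1-s)\e_{1},\qquad X_{2}(x):=(1+s)\e_{1},\qquad X_{3}(x):=\e_{1}-F_{0}(x,0),
\]
and let $X_{4},\ldots,X_{2n+1}$ be the constant fields $\e_{1}\pm2\e_{i}$,
$i=2,\ldots,n$. For $\theta\in[0,1]^{2}$ consider
\begin{equation}
\dot{x}=F_{\theta}(x,u)+\sum_{i=1}^{2n+1}v_{i}X_{i}(x),\qquad u(t)\in
[-1,1]^{\mu},\quad v(t)\in[0,1]^{2n+1}. \label{full}
\end{equation}
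The substitution $v_{i}=(1+u_{\mu+i})/2$ brings this system into the form
(\ref{affine}). Its constant control vector fields span $\R^{n}$, and for $v=0$
it reduces to (\ref{base}). The following properties do not depend on $\theta$.

\begin{proposition}
\label{Proposition_classical}Consider system (\ref{full}) with
$\theta\in[0,1]^{2}$.

(i) Let $T>0$. Every point can be steered to every point of $\{s>1\}$, and
every point of $\{s<-1\}$ can be steered to every point, exactly and in a time
greater than $T$. If both points lie in the same one of these half-spaces, the
trajectory can be chosen in it.

(ii) The control sets with nonvoid interior are $\{s\geq1\}$ and $\{s<-1\}$.

(iii) The system is chain controllable.
\end{proposition}

\begin{proof}
(i) Take $u=0$ and $v_{3}=1$. This cancels $F_{\theta}$ up to the summand
$\theta$. Using at most one of the fields $\e_{1}\pm2\e_{i}$ for each $i$, we
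can prescribe $(\dot{x}_{2},\ldots,\dot{x}_{n})$ arbitrarily in $[-1,1]^{n-1}$.
Together with $X_{3}$, these fields contribute a number in $[1,n]$ to
$\dot{s}$. On the hyperplane $s=n+1$ this is compensated by $X_{1}=-n\e_{1}$,
and on $s=-(n+1)$ by $X_{2}=-n\e_{1}$. Hence within each of the two hyperplanes
one can move between any two points and rest for any time.

With $v_{3}=1$ alone one has $\dot{s}=1$. With $v_{1}=1$ alone one passes from
any level in $(1,\infty)$ to any lower level in this interval, and $v_{2}=1$
does the same in $(-\infty,-1)$. Solving forward and backward in time, one sees
that the hyperplane $s=n+1$ can be reached from every point, and that every
point of $\{s>1\}$ can be reached from it. Likewise, $s=-(n+1)$ can be reached
from every point of $\{s<-1\}$, and every point can be reached from it. On all
these pieces $s$ is monotone, and (i) follows.

(ii) For $s\leq1$ one has $\dot{s}\geq\min\{0,1+s\}$. Hence the closed sets
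$\{s\geq c\}$ with $|c|\leq1$ are positively invariant. Thus a control set lies
in $\{s\geq1\}$, in $\{s<-1\}$, or in a hyperplane $s=c$, and the assertion
follows from (i).

(iii) For $v=0$ the coordinate $s$ is conserved. Repeated jumps of a constant
length therefore lead from $\{s>1\}$ to $\{s<-1\}$, and (i) applies.
\end{proof}

The following theorem is the link between connectedness and strong chains.

\begin{theorem}
\label{Theorem_connected}Consider system (\ref{full}) with
$\theta\in[0,1]^{2}$.

(i) If $C_{\theta}$ is connected between $\omega_{+}$ and $\omega_{-}$, the
system is strongly chain controllable.

(ii) Otherwise, for every $T>0$ there is a jump function $\varepsilon$ such
that no controlled $(\varepsilon,T)$-chain leads from $\{s>1\}$ to $\{s<-1\}$.
These half-spaces are then contained in different strong chain control sets.
\end{theorem}

\begin{proof}
(i) Fix $\varepsilon$ and $T$. For $y,y'\in K_{\theta}$ write $y\sim y'$ if
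$o(y)\leadsto o(y')$ and $o(y')\leadsto o(y)$. By Lemma \ref{Lemma_recurrent}
this is an equivalence relation. Since $\leadsto$ is open, the classes are open
in $K_{\theta}$, hence they are also closed. The assumption on $C_{\theta}$ and
connectedness of the two segments in (\ref{K}) give
\[
(1,\omega_{+})\sim(0,\omega_{+})\sim(0,\omega_{-})\sim(-1,\omega_{-}).
\]
Using openness again, we obtain a chain from some point of $\{s>1\}$ to some
point of $\{s<-1\}$. Proposition \ref{Proposition_classical}(i) implies
$x\leadsto x'$ for all $x,x'\in\R^{n}$.

(ii) \textbf{Step 1:} We combine the local Lyapunov functions. Cover
$\R^{d}\setminus K_{\theta}$ by balls $U_{j}$, $j\in\N$, with functions $V_{j}$
as in Lemma \ref{Lemma_Lyapunov}. Choose smooth functions $\chi_{j}\geq0$ on
$\R^{d}$ with $\{\chi_{j}>0\}=U_{j}$, and put
$L_{j}(x):=\chi_{j}(y)V_{j}(q,z)$. For $y\in\overline{U_{j}}$, the
$y$-component of every $X_{i}$ is bounded and its other components are
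$O(1+|q|)$. Hence $L_{j}$, $\nabla L_{j}$, and all $\nabla L_{j}\cdot X_{i}$
are bounded on $\R^{n}$. Choose $\delta_{j}>0$ such that their products with
$\delta_{j}$ are bounded by $2^{-j}$. Then $L_{\ast}:=\sum_{j}\delta_{j}L_{j}$
is a $C^{1}$-function with
\[
0\leq L_{\ast}\leq1,\qquad|\nabla L_{\ast}\cdot X_{i}|\leq1,\qquad L_{\ast}(x)=0\text{ for }y\in K_{\theta}.
\]
Since the $y$-component of $F_{\theta}$ vanishes,
\begin{equation}
\nabla L_{\ast}\cdot F_{\theta}(x,u)=\sum_{j}\delta_{j}\chi_{j}(y)\,\nabla
V_{j}\cdot F_{\theta}(x,u)>0\quad\text{for }y\notin K_{\theta}. \label{strict}
\end{equation}

\textbf{Step 2:} Let $C_{+}\ni\omega_{+}$ and $C_{-}\ni\omega_{-}$ separate
$C_{\theta}$. The function
\[
G(\omega):=\min\{1,\dist(\omega,C_{-})\}-\min\{1,\dist(\omega,C_{+})\}
\]
has Lipschitz constant at most $2$ and satisfies $|G|\leq1$. It is positive on
$C_{+}$ and negative on $C_{-}$. Define
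\[
L(x):=s+\tfrac{1}{20}\big(G(\omega)+L_{\ast}(x)\big),\qquad O:=\{x\mid
|s|<\tfrac{1}{2},\ y\notin K_{\theta}\}.
\]
Then $|L-s|\leq1/10$. For $y\in K_{\theta}$, formula (\ref{K}) shows that
$L(x)=s+G(\omega)/20\neq0$. Thus $O$ is an open neighborhood of $\{L=0\}$.

Along a trajectory in $O$ one has $\dot{s}\geq\frac{1}{2}\sum_{i}v_{i}$ and
$|\dot{\omega}|\leq2\sum_{i}v_{i}$. The function $L(x(t))$ is absolutely
continuous, and by (\ref{strict}) it satisfies almost everywhere
\[
\frac{d}{dt}L(x(t))\geq\Big(\frac{1}{2}-\frac{4}{20}-\frac{1}{20}\Big)\sum
_{i}v_{i}+\frac{1}{20}\nabla L_{\ast}\cdot F_{\theta}(x,u)>0.
\]
Since $L>0$ on $\{s>1\}$ and $L<0$ on $\{s<-1\}$, Lemma \ref{Lemma_trap} yields
the required jump function.

Finally, by Proposition \ref{Proposition_classical}(i) each of the two
half-spaces is strongly chain controllable and contains a periodic trajectory
through each of its points. The union of all its supersets having the two
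defining properties is a strong chain control set. The two sets obtained in
this way are different by what we have just proved.
\end{proof}

\section{The complexity of strong chain controllability\label{Section6}}

We can now show that the upper bounds of Proposition \ref{Proposition_upper}
cannot be improved. The following theorem is the main result of this paper.

\begin{theorem}
\label{Theorem_main}There are $n,m\in\N$, matrices
$A_{i}\in\mathbb{Q}^{n\times n}$, vectors $a_{i}\in\mathbb{Q}^{n}$, and
standard basis vectors $b,b'$ of $\R^{n}$ such that the systems
\[
\Sigma(\alpha,\beta):\quad\dot{x}=A_{0}x+a_{0}+\alpha b+\beta b'+\sum_{i=1}
^{m}u_{i}(t)[A_{i}x+a_{i}],\quad u(t)\in[-1,1]^{m},
\]
with $\alpha,\beta\in[0,1]$ have the following properties.

(i) For all $\alpha$ and $\beta$, the constant control vector fields span
$\R^{n}$, the control sets with nonvoid interior are $\{x_{1}\geq1\}$ and
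$\{x_{1}<-1\}$, the only chain control set is $\R^{n}$, and the central chain
control set is $\mathbb{P}^{n}$.

(ii) A set $\Gamma\subset[0,1]$ is coanalytic if and only if there is
$\beta\in[0,1]$ with
\[
\Gamma=\{\alpha\in[0,1]\mid\Sigma(\alpha,\beta)\text{ is strongly chain controllable}\}.
\]

(iii) The set of all $k\in\N$ such that $\Sigma(1/k,0)$ is strongly chain
controllable is $\Pi_{1}^{1}$-complete.

(iv) The system $\Sigma(\alpha,\beta)$ is strongly chain controllable if and
only if it has exactly one strong chain control set.
\end{theorem}

\begin{proof}
Take system (\ref{full}) for the $H$-set $C$ of Theorem \ref{Theorem_sets},
with $\theta=(\alpha,\beta)$. The vectors $b$ and $b'$ correspond to the two
components of $\tau$. The assertions on $\R^{n}$ in (i) follow from the
construction and Proposition \ref{Proposition_classical}. The central chain
control set is closed and contains the image of every chain control set in
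$\R^{n}$; cf. \cite[Theorem 4(ii)]{ColS25b}. Since the image of $\R^{n}$ is
dense, it equals $\mathbb{P}^{n}$. The sets displayed in (ii) are coanalytic by
Proposition \ref{Proposition_upper}. The remaining assertions follow from
Theorems \ref{Theorem_sets} and \ref{Theorem_connected}.
\end{proof}

Together with fact (a) and Proposition \ref{Proposition_upper}, this determines
the complexity of the general problem.

\begin{corollary}
For $n$ and $m$ as in Theorem \ref{Theorem_main}, the strongly chain
controllable systems (\ref{affine}) form a coanalytic subset of
$\R^{(m+1)n(n+1)}$ which is not Borel. For systems of this size with rational
coefficients, strong chain controllability is $\Pi_{1}^{1}$-complete.
\end{corollary}

Next we show that the quantifier over all jump functions cannot be restricted
to countably many of them, even if these are adapted to the system in a
measurable way. In assertions (i) and (ii) below, $\beta$ is fixed such that
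the set $\Gamma$ in Theorem \ref{Theorem_main}(ii) is not Borel.

\begin{corollary}
\label{Corollary_jumps}(i) Let
$\varepsilon_{j}:[0,1]\times\R^{n}\to(0,\infty)$, $j\in\N$, be Borel measurable
in the first and continuous in the second variable. Then there is
$\alpha\in[0,1]$ such that $\Sigma(\alpha,\beta)$ is not strongly chain
controllable, although any two points are joined by controlled
$(\varepsilon_{j}(\alpha,\cdot),T)$-chains for all $j$ and $T$.

(ii) For every metric $\varrho$ which induces the topology of $\R^{n}$ there is
$\alpha\in[0,1]$ such that $\Sigma(\alpha,\beta)$ is chain controllable with
respect to $\varrho$, but not strongly chain controllable.

(iii) There is $k\in\N$ such that the rational system $\Sigma(1/k,0)$ is not
strongly chain controllable, although any two points are joined by controlled
$(\varepsilon_{g},T)$-chains for every $T$ and every computable, and even every
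hyperarithmetical, $g\in\N^{\N}$.
\end{corollary}

\begin{proof}
By Proposition \ref{Proposition_classical}(i), a controlled
$(\varepsilon,T)$-chain from $2\e_{1}$ to $-2\e_{1}$ yields such chains between
any two points.

(i) Let $\Gamma_{1}$ be the set of all $\alpha$ such that for all $j,T\in\N$
there is a controlled $(\varepsilon_{j}(\alpha,\cdot),T)$-chain from $2\e_{1}$
to $-2\e_{1}$. The functions $\varepsilon_{j}$ are jointly Borel measurable,
and the countably many chains with rational data suffice. Hence $\Gamma_{1}$ is
a Borel set. It contains $\Gamma$, which is not Borel, so there is
$\alpha\in\Gamma_{1}\setminus\Gamma$.

(ii) By Hurley's lemma (\cite[Lemma 2]{Hur95}, cf. \cite[Lemma 1]{ColS25b}),
applied to the identity map, there are jump functions $\varepsilon_{j}$ such
that $|x-x'|<\varepsilon_{j}(x)$ implies $\varrho(x,x')<1/j$. Now use (i).

(iii) Let $E$ be the set in Theorem \ref{Theorem_main}(iii). Let $E'$ consist
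of all $k$ such that, for some hyperarithmetical $g$ and some $T\in\N$, the
system $\Sigma(1/k,0)$ has no controlled $(\varepsilon_{g},T)$-chain from
$2\e_{1}$ to $-2\e_{1}$. Then $E'\subset\N\setminus E$. The existence of a
chain is semidecidable, hence $E'$ is $\Pi_{1}^{1}$ by (c). By (b), the set
$\N\setminus E$ is not $\Pi_{1}^{1}$. Thus some $k$ belongs neither to $E$ nor
to $E'$.
\end{proof}

Assertion (ii) applies, in particular, to the metric which $\R^{n}$ inherits
from any metrizable compactification. Thus no such compactification, used in
place of the Poincar\'{e} sphere, reduces strong chain controllability of all
affine systems to chain controllability.

\begin{remark}
The systems $\Sigma(\alpha,\beta)$ lie at a threshold of controllability. If
the control range is enlarged by any factor greater than $1$, then small
negative values $v_{1}=v_{2}$ are admissible in (\ref{full}) and give
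$\dot{s}=2v_{1}<0$. By Proposition \ref{Proposition_classical}(i) the system
becomes controllable. We have not tried to minimize $n$ and $m$, and we do not
know whether strong chain controllability is a Borel property for systems with
a single input.
\end{remark}

\end{document}
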